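# The Optimal Sampling Rate of Vanilla Gradient Descent for Asymmetric Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many observations vanilla gradient descent with spectral initialization needs to complete a $\mu$-incoherent $d_1\times d_2$ matrix of rank $r$ and condition number $\kappa$. Let $d_1\ge d_2$ and $n=d_1+d_2$. We prove that a sampling rate of order $\mu r(\kappa^2+\log n)/d_2$ is sufficient for linear convergence, and that it is necessary in the worst case. The guarantee holds at all iterations and for step sizes arbitrarily close to the stability limit $1/\sigma_{\max}$. When $\mu r$, $\kappa$ and $d_1/d_2$ are bounded, we also find the exact constant. The algorithm succeeds at the rate $(1+\eta)\mu r\log n/d_2$, whereas at $(1-\eta)\mu r\log n/d_2$ the observations need not determine the matrix.

## I. Introduction

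Matrix completion asks for a rank-$r$ matrix $M_\star\in\mathbb R^{d_1\times d_2}$, given its entries on a set $\Omega$. Let $\mathcal P_\Omega$ set the entries outside $\Omega$ to zero, and let $p$ be the sampling probability. The factorized formulation is

$$\min_{X\in\mathbb R^{d_1\times r},\,Y\in\mathbb R^{d_2\times r}} f(X,Y)=\frac1{2p}\|\mathcal P_\Omega(XY^\top-M_\star)\|_F^2. \tag{1}$$

We study vanilla gradient descent (VGD) on (1), with no penalty, projection, trimming or sample splitting. Throughout, $d_1\ge d_2$ and $n=d_1+d_2$.

### A. Motivations

Zhang, Chen, Li, Pang and Gong [1] proved that spectrally initialized VGD converges at the rate $1-s\sigma_{\min}/100$ during its first $n^4$ iterations, provided that $p$ and the step size $s$ satisfy

$$p\gtrsim\frac{\mu^3r^3\kappa^{16}d_1\log d_1}{d_2^2},\qquad s\lesssim\frac{d_2}{d_1^{3/2}\sqrt{\mu r}\,\kappa^4\sigma_{\max}}. \tag{2}$$

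The information-theoretic lower bound is only of order $\mu r\log n/d_2$ [3]. We ask which part of this gap belongs to the algorithm and which part to its analysis.

### B. Contributions

1. **The optimal order in all parameters.** VGD converges linearly when $p\gtrsim\mu r(\kappa^2+\log n)/d_2$ (Theorem 1), and it can fail below this order (Theorem 3). Since the two terms add, conditioning has no effect on the order until $\kappa$ exceeds $\sqrt{\log n}$.
2. **The sharp constant.** For bounded $\mu r$, $\kappa$ and aspect ratio, VGD succeeds down to the exact worst-case identifiability threshold (Theorems 2 and 3).
3. **The full range of stable step sizes.** Every $s\le(1-\eta)/\sigma_{\max}$ is allowed. This gives $O(\kappa\log(1/\varepsilon))$ iterations, against $O(\kappa^5\sqrt{\mu r}\,d_1^{3/2}d_2^{-1}\log(1/\varepsilon))$ under (2).

### C. Related Work

Ma et al. [4] analyzed VGD for positive semidefinite completion by the leave-one-out method. Chen, Liu and Li [5] treated rectangular matrices with a balancing penalty, for $p\gtrsim\mu^2r^2\kappa^{14}\log n/d_2$. Balancing-free local analyses appear in [6], [7]. For Gaussian matrix sensing, Stöger and Zhu [8] obtained a sample size linear in the rank.

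Other completion algorithms have recently reached or approached the optimal order. Nuclear norm minimization succeeds at order $\mu r\log n/d_2$ [10], [11]. Cai, Lu and You [9] come within a logarithmic factor using Riemannian methods and a multiscale initialization. Hariri [12] attains that order, for every $\kappa$, by a spectral continuation method. These results do not cover VGD and do not give the sharp constant. We show that VGD matches their order precisely when $\kappa^2=O(\log n)$.

Theorem 3.4 of [9] shows that the spectral estimator can be inaccurate when $p\ll\mu r\kappa^2/d_2$. Theorem 3 adds that gradient descent need never recover from this.

The closest work in technique is [12], which also expands an iteration in powers of the sampling mask and bounds trace moments. Moment methods for completion go back to [3], and diagram expansions of iterative algorithms are developed in [13]. We borrow two further ideas: bounding graph sums by operator norms [14], and comparing moments with those of a random matrix of logarithmic size [15].

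### D. Organization

Section II recalls the algorithm. Section III gives the convergence guarantees and a proof roadmap, Section IV gives the lower bounds, and Section V concludes. The proofs are in the appendices.

## II. Algorithms

**Algorithm 1 (VGD, as in [1]).** Let $U_0\Sigma_0V_0^\top$ be the rank-$r$ truncated SVD of $p^{-1}\mathcal P_\Omega(M_\star)$. Set $X_0=U_0\Sigma_0^{1/2}$ and $Y_0=V_0\Sigma_0^{1/2}$. For $t\ge0$, put $M_t=X_tY_t^\top$ and

$$X_{t+1}=X_t-\frac sp\mathcal P_\Omega(M_t-M_\star)Y_t,\qquad Y_{t+1}=Y_t-\frac sp\mathcal P_\Omega(M_t-M_\star)^\top X_t.$$

We write $F_t=[X_t;Y_t]$ for the vertically stacked factors.

## III. Convergence Guarantees

Let $M_\star=U_\star\Sigma_\star V_\star^\top$ be a compact SVD, with extreme singular values $\sigma_{\max}$ and $\sigma_{\min}$. Let $\kappa=\sigma_{\max}/\sigma_{\min}$.

**Assumption 1 (Bernoulli sampling).** Each entry is observed independently with probability $p\in(0,1]$.

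**Assumption 2 (Incoherence).** The squared row norms of $U_\star$ and $V_\star$ are at most $\mu r/d_1$ and $\mu r/d_2$, respectively.

Set $\nu=\mu r/d_2$ and $F_\star=[X_\star;Y_\star]=[U_\star;V_\star]\Sigma_\star^{1/2}$. As in [1], define

$$\operatorname{dist}(F,F_\star)^2=\inf_{Q\in GL(r)}\|XQ-X_\star\|_F^2+\|YQ^{-\top}-Y_\star\|_F^2.$$

**Theorem 1.** For every $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. Suppose that Assumptions 1 and 2 hold and

$$p\ge C_\eta\frac{\mu r(\kappa^2+\log n)}{d_2},\qquad 0<s\le\frac{1-\eta}{\sigma_{\max}}. \tag{3}$$

Let $\rho=1-\frac12s\sigma_{\min}(1-s\sigma_{\max})$. With probability at least $1-n^{-10}$, for all $t\ge0$,

$$f(F_{t+1})\le\rho^2f(F_t),\qquad \|M_t-M_\star\|_F\le2\rho^t\|M_0-M_\star\|_F,$$

$$\operatorname{dist}(F_t,F_\star)\le12\sqrt\kappa\,\rho^t\operatorname{dist}(F_0,F_\star).$$

The choice $s=1/(2\sigma_{\max})$ gives $\rho=1-1/(8\kappa)$. The prefactor in the last bound is absent from [1]. At this step size it costs $O(\kappa\log(2\kappa))$ additional iterations.

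**Theorem 2.** Fix $\eta>0$, $B_0\ge1$ and $\tau\in(0,1/8]$. Suppose that Assumptions 1 and 2 hold, that $\mu r,\kappa,d_1/d_2\le B_0$, and that

$$p\ge(1+\eta)\frac{\mu r\log n}{d_2},\qquad s=\frac{\tau}{\sigma_{\max}}.$$

There are $C<\infty$ and $\rho<1$, depending only on $\eta,B_0,\tau$, such that with probability $1-o(1)$ as $n\to\infty$,

$$\|M_t-M_\star\|_F\le C\rho^t\|M_0-M_\star\|_F\qquad\text{for all }t\ge0.$$

### A. Proof Roadmap

**Expansion in the sampling noise.** For Theorem 1, we regard each iterate as a power series in the centered mask. A comparison with a scalar model of dimension $O(\log n)$ separates two costs. Each occurrence of the noise in the initialization costs $\kappa\sqrt{\nu/p}$. Each occurrence in a gradient step costs $\sqrt{\nu\log n/p}$. This separation produces the sum in (3).

**Mathematical induction.** We bound the series by induction on $t$, with no further loss in $\kappa$. Its truncation at degree $\lceil\log n\rceil$ is then an approximate trajectory, which the true iterates follow closely.

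**Leave-one-out technique.** At the threshold of Theorem 2, some rows are sampled far from their expectation, and our expansion bound is too weak. There we use leave-one-out sequences as in [1], [4], [5], but we do not require every row error to be small. An almost conserved bilinear form controls the directions in which the loss is flat.

## IV. Lower Bounds

**Theorem 3.** Let $r\ge2$, $\mu\ge2$, $\mu r\le d_2$ and $\kappa\ge1$. There is a $\mu$-incoherent matrix $M_\star$ of rank $r$ and condition number $\kappa$ with the following properties, where $c,C>0$ are absolute constants.

(a) If $p\le\min\{1/2,\ c\nu(\kappa^2+\log n)\}$, then with probability at least $1-Cn^{-c}$, Algorithm 1 satisfies $\|M_t-M_\star\|_F\ge\sigma_{\min}/\sqrt{d_1}$ for every $t$ and every step size.

(b) Suppose that $\mu r$ and $d_1/d_2$ are bounded and that $p\le(1-\eta)\nu\log n$ for a fixed $\eta>0$. With probability $1-o(1)$, a different $\mu$-incoherent matrix has the same singular values and the same observed entries.

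Part (b) is the coupon-collector obstruction of [3]. The step size in (3) is also sharp: with high probability, every exact factorization of $M_\star$ is a linearly unstable fixed point for $s\ge(1+\eta)/\sigma_{\max}$. This is shown at the end of Appendix A.

## V. Conclusion

The worst-case sampling rate of spectrally initialized VGD has order $\mu r(\kappa^2+\log n)/d_2$. For bounded parameters, its leading constant equals that of the identifiability threshold. We do not know whether this constant persists when the rank grows.

## Appendix A. Proof of Theorem 1

Quoted results are collected in Appendix D. Lemmas 1–3 are proved in Appendix E.

### A. Notation and a Descent Criterion

Rescale so that $\sigma_{\max}=1$, and write $\sigma=\sigma_{\min}=1/\kappa$. The operator norm is $\|\cdot\|$, the entrywise product is $\circ$, and $F(j)$ is row $j$ of $F$. In Appendices A and E, the constants $c,C$ depend only on $\eta$. Put

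$$\mathcal D(M)=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix},\quad A=\mathcal D(M_\star),\quad w=\mathcal D(p^{-1}\mathbf 1_\Omega),\quad J=\operatorname{diag}(I_{d_1},-I_{d_2}),$$

$$\Xi=[U_\star;V_\star],\qquad O_\star=\Xi/\sqrt2,\qquad \Pi=O_\star O_\star^\top,\qquad \Lambda=O_\star\Sigma_\star O_\star^\top.$$

Then $A=\Lambda-J\Lambda J$. Negative powers of $\Lambda$ are taken on its range.

For $F=[X;Y]$ with any number of columns, let $W(F)=\mathcal D(XY^\top-M_\star)$ and $R(F)=w\circ W(F)$. Thus $\nabla f(F)=R(F)F$. Define

$$|L|_\Omega=p^{-1/2}\|\mathcal P_\Omega L\|_F,\qquad \|F\|_\Omega=\max_i\Big\|\sum_jw_{ij}F(j)^\top F(j)\Big\|^{1/2},\qquad \mathcal J_FH=H_XY^\top+XH_Y^\top.$$

The seminorm $\|F\|_\Omega$ is at most $p^{-1/2}\|F\|$. Summing over rows and columns, and differentiating $f$ twice, gives

$$\begin{gathered}|\mathcal J_FH|_\Omega\le\|F\|_\Omega(\|H_X\|_F+\|H_Y\|_F),\qquad \|\nabla f(F)\|_F\le2\|F\|_\Omega\sqrt{f(F)},\\ \nabla^2f(F)[H,H]=|\mathcal J_FH|_\Omega^2+\langle R(F),HH^\top\rangle.\end{gathered} \tag{4}$$

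Let $T_\star$ be the range of $\mathcal J_\Xi$, which is the tangent space at $M_\star$. Suppose that, for some $0<a\le b\le3$,

$$a\|L\|_F\le|L|_\Omega\le b\|L\|_F\qquad(L\in T_\star). \tag{5}$$

Testing (5) on single rows and columns gives $\|\Xi\|_\Omega\le b$.

Call $F$ **$\omega$-regular** if $\operatorname{rank}F\le r$, $\|F\|_\Omega\le b+\omega$, and for some $O$ with $r$ orthonormal columns, $\Delta=FO\Sigma_\star^{-1/2}-\Xi$ satisfies $\|\Delta\|+\|\Delta\|_\Omega\le\omega$.

**Lemma 1.** Assume (5). Let $F$ be $\omega$-regular with $\omega\le1/2$, and let $L=XY^\top-M_\star$. Then, with an absolute constant $C$,

$$(a-C\omega)\|L\|_F\le|L|_\Omega\le(b+C\omega)\|L\|_F,\qquad \|\nabla f(F)\|_F\ge(a-C\omega)\sqrt{2\sigma f(F)}.$$

If $F^+=F-s\nabla f(F)$ is also $\omega$-regular, then

$$f(F^+)\le f(F)-s\big[1-s(b+\omega)^2-\tfrac s2\|R(F)\|\big]\|\nabla f(F)\|_F^2.$$

### B. Expansion in the Sampling Noise

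Let $E$ be a symmetric $n\times n$ matrix with zero diagonal. Its entries above the diagonal are independent copies of $\mathrm{Bernoulli}(p)/p-1$. On the two off-diagonal blocks we take $E_{ij}=w_{ij}-1$, and the remaining entries are auxiliary. Then $R=W+E\circ W$ and $w_{ij}\le1+E_{ij}$.

A deterministic real matrix with $n$ rows is **flat** if its operator norm is at most $1$ and its row norms are at most $\sqrt\nu$. Fix $\alpha\in(0,1]$. Define **terms** recursively: flat matrices are terms, and so are

$$\text{(T1) }G_1G_2^\top G_3,\qquad \text{(T2) }\alpha^{-1}(E\circ G_1G_2^\top)G_3,\qquad \text{(T3) }\kappa\alpha^{-1}(E\circ QQ'^\top)G_3.$$

Here the $G_i$ are terms and $Q,Q'$ are flat, with compatible sizes. Each term is a homogeneous polynomial in the entries of $E$. A **square term** is an $n\times n$ product $G_1G_2^\top$ of two terms.

For a homogeneous $n\times n$ matrix polynomial $\Phi$, let $\|\Phi\|_{\rm a}$ be the infimum of $\sum|c_i|$ over finite representations $\Phi=\sum c_i\Phi_i$. Here $c_i\in\mathbb C$, and the $\Phi_i$ are square terms of the same degree as $\Phi$. Terms of a given degree are uniformly bounded at any fixed $E$, so this is a norm on their finite-dimensional span. For a formal power series, we sum the norms of its homogeneous parts. The series of finite norm form a Banach space $\mathfrak A$.

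Put $\ell=\lceil\log n\rceil$ and $\mathcal N(\Phi)=\|\Phi\|+\|E\circ\Phi\|+\|\Phi\|_\Omega$, evaluated at the sampled $E$.

**Lemma 2.** Suppose that $p\ge C(\alpha)\nu(\kappa^2+\log n)$, with $C(\alpha)$ sufficiently large. Fix $k\le3\ell+1$ and finitely many real homogeneous $\Phi_i\in\mathfrak A$ of degree $k$. Each of the following holds with probability at least $1-n^{-12}$:

$$\sum_i\mathcal N(\Phi_i)\le11e^{-12k}\sum_i\|\Phi_i\|_{\rm a},\qquad\qquad \|E\circ A\|\le\alpha\sigma.$$

We now multiply every $F_t$ on the right by $[U_0;V_0]^\top/\sqrt2$, which has orthonormal rows. This changes neither $M_t$ nor the recursion. Write the resulting $n\times n$ factor as $F_t=\sqrt2Z_t$, and set $S_t=Z_tZ_t^\top$. Then $S_0$ is the part of $A+E\circ A$ belonging to its $r$ largest eigenvalues, and

$$Z_0=S_0^{1/2},\quad W_t=S_t-JS_tJ-A,\quad R_t=W_t+E\circ W_t,\quad Z_{t+1}=(I-sR_t)Z_t. \tag{6}$$

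These formulas define analytic functions of $E$ near zero. We use the same symbols for their Taylor series. Let $\lambda=s\sigma$ and $\gamma=\eta\lambda/8$.

**Lemma 3.** Let $\omega$ be sufficiently small in terms of $\eta$, and let $\alpha=\omega^2$. For all $t$, and for $\Theta\in\{I,\Lambda^{-1/2}\}$,

$$\|W_t\|_{\rm a}\le\omega\sigma e^{-\gamma t},\qquad \|(Z_0-\Lambda^{1/2})\Theta\|_{\rm a}+\sum_{j\ge0}\|(Z_{j+1}-Z_j)\Theta\|_{\rm a}\le C\omega. \tag{7}$$

Moreover, whenever $\|E\circ A\|\le\alpha\sigma$, the matrix $Z_0$ equals the sum of its series, and the part of degree $k\ge1$ has operator norm at most $(C\alpha)^k$.

### C. Completion of the Proof

Choose $\omega$ small in terms of $\eta$, set $\alpha=\omega^2$, and then choose $C_\eta$ large. Since $p\le1$ and $\nu\ge1/n$, condition (3) forces $\kappa^2\le n$ and $1/p\le n$. It also makes $n$ as large as we need. By Lemma 4, we may assume (5) with $a=1-\omega$ and $b=1+\omega$.

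**Step 1: an approximate trajectory.** Let $T=\lceil n/\lambda\rceil$, so that $s(T+1)\le n^2$. Let $\tilde F_t$ be the series of $F_t$ truncated at degree $\ell$, and put $F_\circ=\sqrt2\Lambda^{1/2}$. Apply Lemma 2, one degree at a time, to the following three families with $t\le T$.

- The differences $\tilde F_0-F_\circ$ and $\tilde F_{t+1}-\tilde F_t$, together with their products with $\Lambda^{-1/2}$. By (7), their total norm is at most $C\omega$.
- The polynomials $sW(\tilde F_t)$. Up to degree $\ell$ they agree with $sW_t$ and have total norm at most $C\omega$. Their higher parts have total norm at most $Cn^2$.
- The defects $\delta_t=\tilde F_{t+1}-\tilde F_t+s\nabla f(\tilde F_t)$. These are the parts of $s\nabla f(\tilde F_t)$ of degrees $\ell+1,\dots,3\ell+1$. Their total norm is at most $Cn^2$.

Every degree above $\ell$ gains a factor $n^{-12}$. Define

$$\operatorname{dev}(F)=\mathcal N(F-F_\circ)+\mathcal N\big((F-F_\circ)\Lambda^{-1/2}\big).$$

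Using also the last assertion of Lemma 3, we obtain, with overall probability at least $1-n^{-10}$,

$$\operatorname{dev}(\tilde F_t)\le C\omega,\qquad \sum_{t\le T}s\|R(\tilde F_t)\|\le C\omega,\qquad \|F_0-\tilde F_0\|_F+\sum_{t<T}\|\delta_t\|_F\le n^{-9}. \tag{8}$$

Any $F$ of rank at most $r$ is $\operatorname{dev}(F)$-regular, with $O=O_\star$.

**Step 2: the true iterates.** If $\|F-\tilde F_t\|_F\le n^{-7}$, then $\operatorname{dev}(F)\le C\omega$ and $\|R(F)-R(\tilde F_t)\|\le n^{-5}$. In particular, $s\|F\|_\Omega^2\le1$. Hence (4) gives

$$\|I-s\nabla^2f(F)\|\le1+s\|R(\tilde F_t)\|+sn^{-5}.$$

The product of these bounds over $t\le T$ is at most $2$. By induction, the mean value inequality and (8) yield $\|F_t-\tilde F_t\|_F\le2n^{-9}$ for $t\le T$.

Thus these iterates are $C\omega$-regular and satisfy $s\|R(F_t)\|\le C\omega$. Since $1-s\ge\eta$, Lemma 1 gives, for $t<T$,

$$f(F_{t+1})\le\big[1-2(1-C\omega)\lambda(1-s-C\omega)\big]f(F_t)\le\rho^2f(F_t). \tag{9}$$

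**Step 3: all later iterations.** Suppose that (9) holds before some time $t\ge T$. By (4) and $f(F_0)\le Cn$,

$$\|F_{t+1}-F_T\|_F\le Cs\sum_{j=T}^t\sqrt{f(F_j)}\le C\kappa\sqrt n\,e^{-\eta n/2}\le n^{-9}.$$

So $F_{t+1}$ remains within $n^{-7}$ of $\tilde F_T$, and (9) holds at time $t$ too. Therefore (9) holds for all $t$. Lemma 1 converts it into the bound on $\|M_t-M_\star\|_F$.

**Step 4: the factor distance.** Return to factors with $r$ columns. Regularity gives $\operatorname{rank}M_t=r$, so the infimum defining $\operatorname{dist}$ ranges over all factorizations of $M_t$. For the balanced SVD factorization $F'$, the matrix $F'F'^\top$ is twice the positive part of $\mathcal D(M_t)$. Taking the positive part is nonexpansive in Frobenius norm. Lemma 7 therefore gives

$$\operatorname{dist}(F_t,F_\star)\le3\sigma^{-1/2}\|M_t-M_\star\|_F.$$

Conversely, $L=M_0-M_\star$ has $\|L\|\le2\|E\circ A\|\le1$. For any factorization $F_\star+H$ of $M_0$, we have $L=\mathcal J_{F_\star}H+H_XH_Y^\top$. Taking the inner product with $L$ gives

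$$\|L\|_F^2\le\sqrt2\|L\|_F\|H\|_F+\tfrac12\|H\|_F^2.$$

Hence $\|L\|_F\le2\operatorname{dist}(F_0,F_\star)$, and the last claim follows. ∎

**Sharpness of the step size.** If $XY^\top=M_\star$, then $\mathcal J_F$ has range $T_\star$ and squared norm $\|X\|^2+\|Y\|^2\ge2$. By (4) and (5), the Hessian has an eigenvalue at least $2(1-\omega)^2$. For $s\ge1+\eta$, the matrix $I-s\nabla^2f(F)$ thus has an eigenvalue below $-1$.

## Appendix B. Proof of Theorem 2

By Theorem 1, we may assume that $np\asymp\log n$. Put $\epsilon=(\log n)^{-1/2}$, $\omega=(\log\log n)^{-1/3}$ and $T=\lceil\log^2n\rceil$. In this appendix, factors have $r$ columns, $E=w-\mathbb Ew$, and constants depend on $\eta,B_0,\tau$.

### A. Sampling Events

Choose $h_0\in(0,1)$ with $(1+\eta)(1-h_0+h_0\log h_0)>1$, and note that $1-3+3\log3>1$. Lemma 5, the scalar Chernoff bound, and Lemma 6 with summands bounded by $\nu/p$ show that, with probability $1-o(1)$, for all $i$,

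$$\|E\|\le C\epsilon n,\qquad \sum_jw_{ij}\le Cn,\qquad h_0I\preceq\sum_jw_{ij}\Xi(j)^\top\Xi(j)\preceq3I. \tag{10}$$

Write $L\in T_\star$ as $H_XV_\star^\top+U_\star H_Y^\top$ with $U_\star^\top H_X=0$. The sampled inner product of the two summands is

$$\sum_{i,j}E_{i,d_1+j}\big\langle H_X(i)\otimes U_\star(i),\,V_\star(j)\otimes H_Y(j)\big\rangle.$$

Its modulus is at most $\nu\|E\|\|H_X\|_F\|H_Y\|_F=O(\epsilon)\|L\|_F^2$. So (5) holds with $a^2=h_0/2$ and $b^2=6$.

Next, let $x\in\mathbb R_+^n$ be independent of row $l$ of $w$. Outside an event of probability $n^{-3}$,

$$\sum_jx_j\le\epsilon\ \text{ and }\ \max_jx_j\le\frac1{\omega n}\quad\Longrightarrow\quad\sum_jw_{lj}x_j\le\omega. \tag{11}$$

Indeed, the Chernoff bound on the conditional failure probability is $(e\epsilon/\omega)^{\omega^2np}\le n^{-3}$. We use (11) only $O(nT)$ times.

### B. Initialization

Obtain $w^{(l)}$ by replacing row and column $l$ of $w$ by their means. A superscript $(l)$ denotes a quantity computed with these weights. Let $\Pi_0$ be the top-$r$ eigenprojection of $w\circ A$, and let $S_0=(w\circ A)\Pi_0$.

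We use the standard inequality

$$\|E\circ GH^\top\|\le\|E\|\,\|G\|_{2,\infty}\|H\|_{2,\infty}, \tag{12}$$

where $\|\cdot\|_{2,\infty}$ is the largest row norm. It shows that $w\circ A$ and $w^{(l)}\circ A$ are within $C\epsilon$ of $A$. The Davis–Kahan theorem gives $\|\Pi_0^{(l)}-\Pi\|_F\le C\epsilon$ and $\|S_0-\Lambda\|_F\le C\epsilon$. Row $l$ of $w^{(l)}\circ A$ is $A(l)$, so the eigenvector equation gives $\|\Pi_0^{(l)}(l)\|\le C/\sqrt n$.

Set $y_l=n^{-1/2}+\|\Pi_0^{(l)}-\Pi\|_{2,\infty}$. Apply (11) to $x_j=\|(\Pi_0^{(l)}-\Pi)(j)\|^2/(ny_l^2)$. Separating row $l$ from the other rows and using Cauchy–Schwarz, we get

$$\|((w-w^{(l)})\circ A)\Pi_0^{(l)}\|_F\le\frac Cn\sum_j(w_{lj}+1)\|\Pi_0^{(l)}(j)\|+\frac{C\epsilon}{\sqrt n}\le\frac C{\sqrt n}+C\sqrt\omega\,y_l.$$

By Davis–Kahan, $e_l=\|\Pi_0-\Pi_0^{(l)}\|_F$ obeys the same bound, up to a constant. Also, $\|\Pi_0(j)\|\le e_j+C/\sqrt n$, so $y_l\le C/\sqrt n+2\max_je_j$. Consequently $e_l$, $y_l$, $\|S_0-S_0^{(l)}\|_F$ and $\|S_0\|_{2,\infty}$ are all at most $C/\sqrt n$.

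After an orthogonal rotation, we may take $F_0=\sqrt2S_0O_\star(O_\star^\top S_0O_\star)^{-1/2}$. Define $F_0^{(l)}$ by the same formula. This map is Lipschitz near $\Lambda$ and sends $\Lambda$ to $F_\star$. The following hypothesis therefore holds at $t=0$.

**Hypothesis 1.** For every $l$, with $D_t=F_t-F_t^{(l)}$:

(a) $\|F_t-F_\star\|_F\le C_1\epsilon$;

(b) $\|F_t(l)\|$ and $\|F_t^{(l)}(l)\|$ are at most $C_2/\sqrt n$;

(c) $\|D_t\|_F\le C_3/\sqrt n$.

### C. Inductive Step

Assume the hypothesis through time $t<T$. Below, $O(\cdot)$ and $o(\cdot)$ may depend on $C_1,C_2,C_3$, but $C$ does not.

Apply (11) to the squared row norms of $F_t^{(l)}-F_\star$. Since $\|D_t\|_\Omega\le p^{-1/2}\|D_t\|_F=o(1)$, we get $\|F_t-F_\star\|_\Omega=o(1)$. Together with (4) and (12), this shows that on the segment from $F_t$ to $F_t^{(l)}$,

$$\|F-F_\star\|_\Omega=o(1),\qquad \|R(F)\|=o(1),\qquad \|\nabla^2f(F)-\mathcal H\|=o(1), \tag{13}$$

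where $\mathcal H=\nabla^2f(F_\star)$. By (5) and (10), the kernel of $\mathcal H$ is $\{[X_\star G;-Y_\star G^\top]:G\in\mathbb R^{r\times r}\}$, and its other eigenvalues lie in $[a^2\sigma,6]$.

**Part (a).** The iterates so far are $o(1)$-regular, and $sb^2\le3/4$. Lemma 1 gives $f(F_j)\le\rho^{2j}f(F_0)$ for $j\le t$ and a fixed $\rho<1$. Since $f(F_0)\le C\epsilon^2$,

$$\sum_{j\le t}\|\nabla f(F_j)\|_F\le C\epsilon. \tag{14}$$

This proves (a) at $t+1$ for large $C_1$.

**Part (b).** The row update is

$$F_{t+1}(l)=F_t(l)\Big(I-s\sum_jw_{lj}F_t(j)^\top F_t(j)\Big)+s\sum_jw_{lj}A_{lj}F_t(j).$$

By (10) and (13), the first sum has its spectrum in $[h_0\sigma/2,4]$. The second has norm at most $C/\sqrt n$. The same bounds hold for $F_t^{(l)}$, for which the first sum is $\Sigma_\star+o(1)$. This proves (b) for large $C_2$.

**Part (c).** Write $F'=F_t^{(l)}$, $g_t=\nabla f(F_t)$ and $g_t'=\nabla f^{(l)}(F')$. Row $l$ of $u_t=\nabla f(F')-g_t'$ has norm at most

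$$\sum_j(w_{lj}+1)\big(\|F'(l)\|\|F'(j)\|+C/n\big)\|F'(j)\|\le C(1+C_2)/\sqrt n.$$

The other rows together have Frobenius norm at most $\|E\circ W(F')\|\|F'(l)\|=o(n^{-1/2})$. By (13),

$$D_{t+1}=(I-s\mathcal H)D_t-su_t+o(n^{-1/2}).$$

Iterating, the component of $D_{t+1}$ orthogonal to $\ker\mathcal H$ has norm at most $C(1+C_2)/\sqrt n$. We also obtain $\|D_{t+1}\|_F+\|g_t-g_t'\|_F=O(n^{-1/2})$.

For the kernel component, define the bilinear map $\Gamma(F,H)=X^\top H_X-H_Y^\top Y$. The map $\Gamma(F_\star,\cdot)$ is the adjoint of $G\mapsto[X_\star G;-Y_\star G^\top]$. Hence the kernel component of any $D$ has norm at most $C\|\Gamma(F_\star,D)\|_F$.

The form of the gradient gives $\Gamma(F_j,g_j)=\Gamma(F_j^{(l)},g_j')=0$. Therefore

$$\Gamma(F_{j+1},D_{j+1})-\Gamma(F_j,D_j)=-s\Gamma(g_j,D_{j+1})+s\Gamma(D_j,g_j').$$

By (14), these increments sum to $O(n^{-1/2})(\epsilon+Tn^{-1/2})=o(n^{-1/2})$. Using (a), we conclude that

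$$\|\Gamma(F_\star,D_{t+1})\|_F\le C\|D_0\|_F+o(n^{-1/2}).$$

This proves (c) for large $C_3$.

The loss thus contracts through time $T$, and $f(F_T)\le n^{-20}$. As in Step 3 of Appendix A, all later iterates stay within $n^{-9}$ of $F_T$. There they remain $o(1)$-regular with $\|R\|=o(1)$, so the contraction continues. Lemma 1 gives the theorem. ∎

## Appendix C. Proof of Theorem 3

Let $m_1=\lfloor d_1/r\rfloor$ and $m_2=\lceil1/\nu\rceil\le2/\nu$. Then $rm_2\le d_2$ and $m_2\le m_1$. Let $M_\star$ consist of $r$ constant diagonal blocks of size $m_1\times m_2$, padded with zeros. Give the first $r-1$ blocks singular value $\kappa$, and the last block singular value $1$. This matrix is $\mu$-incoherent. We may assume that $n$ is large.

**Missing rows.** There are $rm_1\ge n/4$ nonzero rows. Each has no observation in its block with probability $(1-p)^{m_2}$, independently of the others. The corresponding row of $X_0$ is then zero, and the update keeps it zero. Changing the sign of that row of $M_\star$ preserves the observations, the singular values and the incoherence.

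In (b), $(1-p)^{m_2}\ge n^{-1+\eta/2}$, so such a row exists with probability $1-o(1)$. This proves (b). If $p\le1/2$ and $pm_2\le\frac14\log n$, then $(1-p)^{m_2}\ge n^{-1/2}$, which proves (a) in this case.

**A missing block.** It remains to prove (a) when $pm_2>\frac14\log n$. For $c\le1/16$, the hypothesis implies $1\le pm_2\le4c\kappa^2$. Let $B_i$ be block $i$ of $p^{-1}\mathcal P_\Omega(M_\star)$. Chernoff bounds give the following with probability at least $1-Cn^{-c}$.

- Every row and column of block $r$ has at most $C'$ times its expected number of observations, where $C'$ is absolute. Hence $\|B_r\|\le C'$.
- Every block has at least half of its expected number $pm_1m_2\ge(\log n)^2/16$ of observations. Hence $\|B_i\|\ge\kappa/2$ for $i<r$.
- In the first two columns of block $1$, each of the observation patterns $(1,0)$ and $(0,1)$ occurs in at least $pm_1/4$ rows. Hence $\sigma_2(B_1)\ge\kappa/(2\sqrt{pm_2})$.

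The first $r-1$ blocks therefore supply $r$ singular values of size at least $1/(4\sqrt c)$. This exceeds $C'$ for small $c$. So $X_0$ and $Y_0$ vanish on the indices of the last block. Their gradients on these indices vanish too, and the last block of $M_t$ is zero for all $t$. ∎

## Appendix D. Auxiliary Lemmas

**Lemma 4 ([2, Theorem 4.1]).** Let $\omega\in(0,1)$. If $p\ge C\omega^{-2}\nu\log n$, then (5) holds with $a=1-\omega$ and $b=1+\omega$, with probability at least $1-n^{-11}$.

**Lemma 5 ([16, Corollary 4.4.8], [17, Theorem 5.2]).**

(i) Let $\xi$ be a symmetric $m\times m$ matrix whose entries on and above the diagonal are independent, centered and bounded by $2$. Then $\mathbb P(\|\xi\|>C(\sqrt m+x))\le4e^{-x^2}$ for $x>0$. In particular, $\mathbb E\|\xi\|^h\le(C\sqrt m)^h$ for $h\le m$.

(ii) Consider a graph on $n$ vertices with independent edges of probabilities at most $p$, where $np\ge c\log n$. Its centered adjacency matrix has norm at most $C(c)\sqrt{np}$ with probability at least $1-1/n$.

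**Lemma 6 ([18, Theorem 1.1]).** Let $H$ be a sum of independent positive semidefinite $r\times r$ matrices of norm at most $\beta$, with $\mathbb EH=I$. Then $re^{-(1-x+x\log x)/\beta}$ bounds $\mathbb P(\lambda_{\min}(H)\le x)$ for $0<x<1$, and it bounds $\mathbb P(\lambda_{\max}(H)\ge x)$ for $x>1$.

**Lemma 7 ([19, Lemma 5.4]).** For $F,G\in\mathbb R^{n\times r}$ with $\sigma_r(G)>0$,

$$\min_{O^\top O=I_r}\|FO-G\|_F^2\le\frac{\|FF^\top-GG^\top\|_F^2}{2(\sqrt2-1)\sigma_r(G)^2}.$$

## Appendix E. Proofs of Lemmas in Theorem 1

### A. Proof of Lemma 1

Let $\bar F=[\bar X;\bar Y]=\Xi+\Delta$. Since $\operatorname{rank}F\le r$, the matrices $F$ and $\bar F$ have the same range. Thus $XY^\top=\bar XG\bar Y^\top$ for some $G$.

Set $H_X=(I-U_\star U_\star^\top)LV_\star$ and $H_Y=L^\top U_\star$. Then $\mathcal J_\Xi H$ is the projection of $L$ onto $T_\star$, and its Frobenius norm is $\|H\|_F$. The remainder is

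$$L-\mathcal J_\Xi H=(I-U_\star U_\star^\top)\Delta_X(U_\star^\top\bar X)^{-1}H_Y^\top(I-V_\star V_\star^\top).$$

By (4), it is at most $C\omega\|H\|_F$ in both $\|\cdot\|_F$ and $|\cdot|_\Omega$. With (5), this proves the first claim. It also gives $|L-\mathcal J_{\bar F}H|_\Omega\le C\omega\|H\|_F$. The second claim follows from

$$\sigma^{-1/2}\|\nabla f(F)\|_F\|H\|_F\ge\langle R(F)\bar F,H\rangle=p^{-1}\langle\mathcal P_\Omega L,\mathcal J_{\bar F}H\rangle\ge(a-C\omega)|L|_\Omega\|H\|_F.$$

Finally, with $H=F^+-F$,

$$f(F^+)=f(F)+\langle\nabla f(F),H\rangle+\tfrac12\langle R(F),HH^\top\rangle+\tfrac12|H_XY^\top+X^+H_Y^\top|_\Omega^2.$$

By (4), the last summand is at most $(b+\omega)^2\|H\|_F^2$. ∎

### B. Proof of Lemma 2

A **scalar term** is a product $G_1^\top G_2$ of two terms with one column each.

**Lemma 8.** Let $N$ be a positive integer with $N\nu\le p$. Every scalar term $\phi$ of degree $k\le N$ satisfies $|\mathbb E\phi|\le\theta^k$, where $\theta=C_0\alpha^{-1}\sqrt{\nu(\kappa^2+N)/p}$ and $C_0$ is absolute.

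*Proof.* The case $k=0$ is immediate. Otherwise, let $h$ count the uses of (T3), and write $\phi=\alpha^{-k}\kappa^h\phi_0$.

**Step 1: a forest representation.** We claim that

$$\phi_0=\sum_{i\in[n]^L}\ \prod_{uv\in\mathcal F}E_{i_ui_v}\ \Psi_1(i_1)\cdots\Psi_L(i_L),\qquad \Psi_v(j)=Q_v(j)^\top Q_v'(j), \tag{15}$$

where $Q_v,Q_v'$ are flat and $\mathcal F$ is a forest on $[L]$ with $k$ edges.

To see this, we show inductively that row $i_0$ of an unnormalized term has this form, with an additional leading flat row $Q_0(i_0)$ and an unsummed vertex $0$. Each rule sums $G_1(i_0)G_2(j)^\top G_3(j)$ over $j$. This glues the forests of $G_2$ and $G_3$ at a new vertex, where their leading rows form a factor $\Psi(j)$. Rules (T2) and (T3) also join the new vertex to $0$. No cycle is created. The final scalar product glues two forests in the same way, which proves (15).

Summing over an isolated vertex gives the contraction $Q_v^\top Q_v'$, which can be absorbed into an adjacent flat matrix. We may therefore assume that $L\le2k$.

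**Step 2: the deterministic sums.** For a partition $\pi$ of $[L]$, let $S(\pi)$ be the sum of $\Psi_1(i_1)\cdots\Psi_L(i_L)$ over labelings that are constant on each block. We claim that $|S(\pi)|\le\nu^{L-|\pi|}$.

Apply the factors from right to left, storing the label of each unfinished block in its own tensor factor $\mathbb R^n$. A singleton acts by $\sum_j\Psi_v(j)$, which has norm at most $1$. For a larger block:

- Its first factor acts by $x\mapsto\sum_j\Psi_v(j)x\otimes e_j$. This has norm at most $\sqrt\nu$, because $\sum_j\Psi_v(j)^\top\Psi_v(j)\preceq\nu I$.
- Each middle factor acts by $\sum_j\Psi_v(j)\otimes e_je_j^\top$, which has norm at most $\nu$.
- Its last factor acts by $\sum_j\Psi_v(j)\otimes e_j^\top$, which has norm at most $\sqrt\nu$.

A block of size $q$ thus contributes at most $\nu^{q-1}$, proving the claim.

Let $S'(\pi)$ be the same sum restricted to distinct labels on distinct blocks. We use Möbius inversion on the partition lattice, whose Möbius function satisfies $\sum_{\pi'\ge\pi}|\text{Möb}(\pi,\pi')|x^{|\pi'|}=x(x+1)\cdots(x+|\pi|-1)$. Since $L\nu\le2$,

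$$|S'(\pi)|\le\nu^L\prod_{j=0}^{|\pi|-1}(\nu^{-1}+j)\le3^L\nu^{L-|\pi|}.$$

**Step 3: taking expectations.** The expectation of the product of $E$'s depends only on the exact coincidence pattern $\pi$. It vanishes unless the quotient of $\mathcal F$ by $\pi$ has no loops and every edge occurs at least twice. Call such partitions admissible.

If the quotient has $e$ distinct edges, then $e\le k/2$ and the expectation has modulus at most $p^{e-k}$. The quotient has at most $L-k$ components, so $L-|\pi|\ge k-e\ge k/2$. Therefore

$$|\mathbb E\phi_0|\le3^L\sum_{\pi\text{ admissible}}(\nu/p)^{L-|\pi|}\le3^L\Big(\frac{N\nu}p\Big)^{k/2}\sum_{\pi\text{ admissible}}N^{|\pi|-L}. \tag{16}$$

**Step 4: a small scalar model.** Let $m=3N$. Let $\xi$ be a symmetric $m\times m$ matrix with zero diagonal. Above the diagonal, its entries are independent and equal $2$ with probability $1/3$ and $-1$ otherwise. They are centered, and all their moments of order at least two are at least $1$.

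In the construction of $\phi_0$, replace $E$ by $\xi$ and each flat matrix by the unit vector $m^{-1/2}\mathbf 1\in\mathbb R^m$. By (15), the result is

$$\psi=m^{-L}\sum_{i\in[m]^L}\prod_{uv\in\mathcal F}\xi_{i_ui_v}.$$

Each pattern $\pi$ has at least $N^{|\pi|}$ labelings, because $|\pi|\le2N$. Hence the last sum in (16) is at most $3^L\mathbb E\psi$.

In this model all terms are vectors, and the three rules obey

$$\|g_1g_2^\top g_3\|\le\prod_i\|g_i\|,\qquad \|(\xi\circ g_1g_2^\top)g_3\|\le2\prod_i\|g_i\|,\qquad \|m^{-1}\xi g_3\|\le\frac{\|\xi\|}m\|g_3\|.$$

Thus $|\psi|\le2^k(\|\xi\|/m)^h$, and Lemma 5(i) gives $\mathbb E\psi\le C^kN^{-h/2}$. Substituting into (16), we obtain

$$|\mathbb E\phi|\le(C/\alpha)^k\,(\kappa^2\nu/p)^{h/2}\,(N\nu/p)^{(k-h)/2}.\qquad∎$$

To prove Lemma 2, take $N=44\ell$ and choose $C(\alpha)$ so that $N\nu\le p$ and $\theta\le e^{-13}$. Let $\Phi$ be a square term of degree $k$, and put $q=\lceil13\log n/(2k+2)\rceil$. Then $2q(2k+1)\le N$.

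Let $g$ be an independent uniform vector in $\{\pm n^{-1/2}\}^n$. Each value of $g$ is flat, and $\mathbb Egg^\top=I/n$. For $B=\Phi$ or $B=\alpha^{-1}E\circ\Phi$, the quantity $g^\top(BB^\top)^qg$ is a scalar term. Lemma 8 gives

$$\mathbb E\|B\|^{2q}\le\mathbb E\operatorname{tr}(BB^\top)^q\le n\theta^{2qk}.$$

Next put $B_i=\alpha^{-1}\sum_jE_{ij}\Phi(j)^\top\Phi(j)$. The map $\Phi'\mapsto\alpha^{-1}(E\circ\Phi'\Phi^\top)\Phi$ preserves square terms and multiplies row $i$ on the right by $B_i$. Apply it $2q$ times to $n^{-1/2}\mathbf 1g^\top$. This shows that $n^{-1}\sum_ig^\top B_i^{2q}g$ is a scalar term. Hence

$$\mathbb E\max_i\|B_i\|^{2q}\le n^2\theta^{2q(2k+1)}.$$

Since $\|\Phi\|_\Omega\le\|\Phi\|+\max_i\|B_i\|^{1/2}$, we conclude that $\|\mathcal N(\Phi)\|_{L^{2q}}\le4n^{1/(2q)}\theta^k$.

Real polynomials can be represented with real coefficients at no extra cost. Minkowski's and Markov's inequalities now give the first assertion, because $4n^{13/(2q)}\theta^k\le4e(e\theta)^k\le11e^{-12k}$.

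Finally, $A$ is of the form $QQ'^\top$ with $Q,Q'$ flat. Rule (T3) gives $\mathbb E\operatorname{tr}(\kappa\alpha^{-1}E\circ A)^{2\ell}\le n\theta^{2\ell}$, which implies the second assertion. ∎

### C. Proof of Lemma 3

Let $K=\Lambda+J\Lambda J$, and let $P$ be the orthogonal projection onto its range. Both commute with $J$. For a series $\Phi$, let $\|\Phi\|_{\rm m}$ be the larger of the norms of left and right multiplication by $\Phi$ on $\mathfrak A$. Transposition preserves $\|\cdot\|_{\rm a}$, and rules (T1)–(T3) give

$$\|\Phi\|_{\rm m}\le\|\Phi\|_{\rm a},\qquad \|E\circ\Phi\|_{\rm m}\le\alpha\|\Phi\|_{\rm a},\qquad \|E\circ A\|_{\rm m}\le\alpha\sigma. \tag{17}$$

Also $\|J\|_{\rm m}=1$, because $J$ can be absorbed into the leading flat matrix of a term.

The matrix $\operatorname{diag}(U_\star,V_\star)$ is flat. So a constant matrix $\Phi=P\Phi P$ has $\|\Phi\|_{\rm a}\le\|\Phi\|$ if it is real, and $\|\Phi\|_{\rm a}\le2\|\Phi\|$ if it is complex. In particular, $\|\varphi(K)\|_{\rm m}\le5\sup_{\{0\}\cup[\sigma,1]}|\varphi|$ for any function $\varphi$.

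Define operators on $\mathfrak A$ by

$$\mathcal P\Phi=\Phi-(I-P)\Phi(I-P),\qquad \mathcal L\Phi=K\Phi+\Phi K,\qquad \mathcal E\Phi=\mathcal P(E\circ\Phi).$$

All three map into $\mathfrak T=\mathcal P\mathfrak A$, and $\|\mathcal E\|\le3\alpha$. The next lemma adapts the standard perturbation argument for analytic semigroups.

**Lemma 9.** For $\alpha$ small in terms of $\eta$, the operator $\mathcal G=I-s\mathcal L(I+\mathcal E)$ on $\mathfrak T$ satisfies, for all $t\ge0$ and $\Phi\in\mathfrak A$,

$$\|\mathcal G^t\|\le Ce^{-2\gamma t},\qquad \|\mathcal G^t(K^{1/2}\Phi)\|_{\rm a}+\|\mathcal G^t(\Phi K^{1/2})\|_{\rm a}\le\frac{Ce^{-2\gamma t}}{\sqrt{s(t+1)}}\|\Phi\|_{\rm a}.$$

*Proof.* We have $e^{x\mathcal L}\Phi=e^{xK}\Phi e^{xK}$. On $\mathfrak T$, this gives $\|e^{\pm ix\mathcal L}\|\le C$ and $\|e^{-x\mathcal L}\|\le Ce^{-x\sigma}$ for $x\ge0$. Also $\|\mathcal L\|\le2$. Laplace transforms and the Neumann series yield

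$$\|(z-s\mathcal L)^{-1}\|\le C/\delta,\qquad \delta=\operatorname{dist}(z,[\lambda,2-2\eta]).$$

Consider the triangle with apex $x_0=\eta\lambda/4-1/(t+1)$ and other vertices $2-\eta\pm i\eta/2$. Parametrize its slanted sides linearly from the apex by $u\in[0,1]$, and set $u=1$ on the vertical side. On its boundary,

$$|z|\le C\Big(\lambda+u+\frac1{t+1}\Big)\le C'\delta,\qquad |1-z|\le1-x_0-\frac{\eta u}4. \tag{18}$$

For the first estimate, the slanted sides have $|\operatorname{Im}z|=\eta u/2$ and $\operatorname{Re}z\le x_0+3u$, and the vertical side has $\delta\ge\eta$. The second follows by convexity, since $|1-z|\le1-\eta/2$ at the two right vertices.

It follows that $\|(z-s\mathcal L)^{-1}s\mathcal L\|\le C$ on the boundary. The maximum principle extends this bound to the exterior. For small $\alpha$, the spectrum of $s\mathcal L(I+\mathcal E)$ is therefore inside the triangle, and

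$$(z-s\mathcal L(I+\mathcal E))^{-1}=\big[I-(z-s\mathcal L)^{-1}s\mathcal L\mathcal E\big]^{-1}(z-s\mathcal L)^{-1}, \tag{19}$$

where the first factor has norm at most $2$.

Moreover, $(z-s\mathcal L)^{-1}(\delta+s\mathcal L)$ is bounded by $C$, and

$$\|(\delta+s\mathcal L)^{-1}(K^{1/2}\Phi)\|_{\rm a}\le\int_0^\infty e^{-\delta x}\|K^{1/2}e^{-xsK}\Phi e^{-xsK}\|_{\rm a}\,dx\le\frac{C\|\Phi\|_{\rm a}}{\sqrt{s\delta}}.$$

The same holds for $\Phi K^{1/2}$.

Now integrate $(1-z)^t$ against (19) around the triangle. By (18), $|1-z|^t\le e^{1-2\gamma t-\eta ut/4}$. Both claims follow from

$$\int_0^1e^{-\eta ut/4}\Big(u+\frac1{t+1}\Big)^{-\beta}du+e^{-\eta t/4}\le C(t+1)^{\beta-1},\qquad\beta\in\{1,\tfrac12\}.\qquad∎$$

We turn to Lemma 3. Each algebraic identity below holds for the actual matrices when $E$ is near zero, and hence holds for their Taylor series.

**Step 1: initialization.** For $\beta\in\{1/2,1\}$,

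$$S_0^\beta=\frac1{2\pi i}\oint\zeta^\beta(\zeta-A-E\circ A)^{-1}d\zeta,$$

where the contour bounds the rectangle $\sigma/2\le\operatorname{Re}\zeta\le2$, $|\operatorname{Im}\zeta|\le1$. On this contour, $(\zeta-A)^{-1}=\zeta^{-1}I+G_\zeta$ with $\|G_\zeta\|_{\rm a}\le C/|\zeta|$.

Expand the resolvent in powers of $E\circ A$. Products with no factor $G_\zeta$ are holomorphic inside the contour and integrate to zero. By (17), for $k>\beta$ the degree-$k$ part has norm at most

$$(C\alpha\sigma)^k\oint|\zeta|^{\beta-k-1}|d\zeta|\le(C'\alpha)^k\sigma^\beta.$$

Thus $\|Z_0-\Lambda^{1/2}\|_{\rm a}\le C\alpha\sqrt\sigma$. The same calculation in operator norm, with Weyl's inequality, proves the last assertion of the lemma.

The matrix $A+W_0$ is the best rank-$2r$ approximation of $A+E\circ A$. The discarded part is $(I-P)(E\circ A)(I-P)$ to first order. So the linear part of $W_0$ is $\mathcal P(E\circ A)$, and $\|W_0\|_{\rm a}\le C\alpha\sigma$.

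**Step 2: approximate balance.** Assume that $\|W_j\|_{\rm a}\le\omega\sigma e^{-\gamma j}$ for $j\le t$. Then

$$\sum_{j\le t}s\|R_j\|_{\rm m}\le C\omega,\qquad \sum_{j\le t}s^2\|R_j\|_{\rm m}^2\le C\omega^2\sigma.$$

By (6), the second bound in (7) holds with the sum restricted to $j\le t$. In particular, $\|Z_t\|_{\rm a}\le C$, and $\bar Z_t=Z_t\Lambda^{-1/2}$ satisfies $\|\bar Z_t-\Pi\|_{\rm a}\le C\omega$.

Spectral initialization is balanced, so $\bar Z_0^\top J\bar Z_0=0$. Since $R_jJ=-JR_j$, we have $(I-sR_j)J(I-sR_j)=J+s^2R_jJR_j$. Hence $\|\bar Z_t^\top J\bar Z_t\|_{\rm a}\le C\omega^2\sigma$.

Invert $\Pi\bar Z_t$ on the range of $\Pi$ by a Neumann series, and define

$$\hat Z=\bar Z_t(\Pi\bar Z_t)^{-1}=\Pi+B,\qquad G=\Pi S_t\Pi.$$

Then $B=(I-\Pi)B\Pi$ and $\hat Z^2=\hat Z$. Because $S_t$ has rank $r$, we have $S_t=\hat ZG\hat Z^\top$. Furthermore,

$$\|B\|_{\rm a}\le C\omega,\qquad \|G\|_{\rm a}\le C,\qquad \|\hat Z^\top J\hat Z\|_{\rm a}\le C\omega^2\sigma.$$

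**Step 3: the Gram matrices.** Multiply $A+W_t=S_t-JS_tJ$ by $I-\hat Z$ on the left and by $\hat Z$ on the right. Since $(I-\hat Z)A\hat Z=AB-B\Lambda=-\mathcal LB$, we obtain

$$\mathcal LB=H:=(I-\hat Z)\big(W_t\hat Z+J\hat ZG\hat Z^\top J\hat Z\big),\qquad \|H\|_{\rm a}\le C\omega\sigma.$$

As $B\in\mathfrak T$, it equals $\int_0^\infty e^{-xK}He^{-xK}dx$. The bound $\|K^{1/2}e^{-xK}\|_{\rm a}\le x^{-1/2}e^{-x\sigma/2}$ gives

$$\|K^{1/2}B\|_{\rm a}+\|BK^{1/2}\|_{\rm a}\le C\omega\sqrt\sigma,\qquad \|B\Lambda B^\top\|_{\rm a}\le C\omega^2\sigma.$$

Since $\Pi J\Pi=0$, we have $G-\Lambda=\Pi W_t\Pi+(\Pi JB)G(\Pi JB)^\top$. Write $G=\Lambda+(G-\Lambda)$ on the right and absorb the second part. This gives $\|G-\Lambda\|_{\rm a}\le C\omega\sigma$.

Finally, $B\Lambda=H-KB$ implies

$$S_t-\Lambda=\big[\hat Z(G-\Lambda)\hat Z^\top+B\Lambda B^\top+H\big]+K(B^\top-B).$$

Consequently $K_t=S_t+JS_tJ$ satisfies

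$$K_t-K=D_1+K^{1/2}D_2,\qquad \|D_1\|_{\rm a}\le C\omega\sigma,\qquad \|D_2\|_{\rm a}\le C\omega\sqrt\sigma. \tag{20}$$

**Step 4: closing the induction.** By (6),

$$W_{t+1}=W_t-s(K_tR_t+R_tK_t)+s^2R_t(A+W_t)R_t.$$

This first gives the crude bound $\|W_{t+1}\|_{\rm a}\le C\omega\sigma$. Inserting (20) and its transpose gives

$$W_{t+1}=W_t-s\mathcal L(\mathcal P+\mathcal E)W_t+s\big(V_1+K^{1/2}V_2+V_2^\top K^{1/2}\big),$$

with $\|V_1\|_{\rm a}\le C\omega\sigma\|W_t\|_{\rm a}$ and $\|V_2\|_{\rm a}\le C\omega\sqrt\sigma\|W_t\|_{\rm a}$.

The operator $\mathcal Q=(I+\mathcal E)^{-1}(\mathcal P+\mathcal E)$ is a projection onto $\mathfrak T$ of norm at most $C$. Applying it, we get

$$\mathcal QW_{t+1}=\mathcal G\mathcal QW_t+s\big(\mathcal QV_1+K^{1/2}V_2+V_2^\top K^{1/2}\big).$$

The same relation holds at every earlier time. Iterating it and using Lemma 9,

$$\|\mathcal QW_{t+1}\|_{\rm a}\le C\sigma e^{-\gamma t}\Big[\alpha+\omega^2\sum_{i\ge0}e^{-\gamma i}\Big(\lambda+\sqrt{\tfrac\lambda{i+1}}\Big)\Big]\le C\omega^2\sigma e^{-\gamma(t+1)}.$$

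It remains to recover $W=W_{t+1}$ from $\mathcal QW$. The matrix $A+W$ has rank at most $2r$, so its Schur complement vanishes:

$$W-\mathcal PW=(I-P)WP\,(A+PWP)^{-1}\,PW(I-P).$$

The inverse is taken on the range of $P$. By the crude bound and a Neumann series, its norm in $\mathfrak A$ is at most $2/\sigma$. Since $W-\mathcal QW=(I+\mathcal E)^{-1}(W-\mathcal PW)$,

$$\|W-\mathcal QW\|_{\rm a}\le C\|W\|_{\rm a}^2/\sigma\le\tfrac12\|W\|_{\rm a}.$$

Therefore $\|W_{t+1}\|_{\rm a}\le C\omega^2\sigma e^{-\gamma(t+1)}\le\omega\sigma e^{-\gamma(t+1)}$ for small $\omega$. This completes the induction and proves (7). ∎

## References

[1] X. Zhang, S. Chen, J. Li, X. Pang and M. Gong, "Global convergence analysis of vanilla gradient descent for asymmetric matrix completion," arXiv:2508.09685.

[2] E. Candès and B. Recht, "Exact matrix completion via convex optimization," *Found. Comput. Math.*, 2009.

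[3] E. Candès and T. Tao, "The power of convex relaxation: Near-optimal matrix completion," *IEEE Trans. Inf. Theory*, 2010.

[4] C. Ma, K. Wang, Y. Chi and Y. Chen, "Implicit regularization in nonconvex statistical estimation," *Found. Comput. Math.*, 2020.

[5] J. Chen, D. Liu and X. Li, "Nonconvex rectangular matrix completion via gradient descent without $\ell_{2,\infty}$ regularization," *IEEE Trans. Inf. Theory*, 2020.

[6] C. Ma, Y. Li and Y. Chi, "Beyond Procrustes: Balancing-free gradient descent for asymmetric low-rank matrix sensing," *IEEE Trans. Signal Process.*, 2021.

[7] C. Cui and G. Xu, "Convexity in disguise: A theoretical framework for nonconvex low-rank matrix estimation," arXiv:2605.05446.

[8] D. Stöger and Y. Zhu, "Non-convex matrix sensing: Breaking the quadratic rank barrier in the sample complexity," arXiv:2408.13276.

[9] J.-F. Cai, X. Lu and J. You, "Near-optimal nonconvex matrix completion," arXiv:2609.17048.

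[10] E. Hariri, "Optimal matrix completion," arXiv:2611.40571.

[11] H. Yan et al., "Achieving order-optimal matrix completion via nuclear norm minimization," arXiv:2612.05894.

[12] E. Hariri, "Optimal sampling and nonconvex recovery for matrix completion," arXiv:2612.47139.

[13] C. Jones and L. Pesenti, "Fourier analysis of iterative algorithms," arXiv:2404.07881.

[14] J. Mingo and R. Speicher, "Sharp bounds for sums associated to graphs of matrices," *J. Funct. Anal.*, 2012.

[15] A. Bandeira and R. van Handel, "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *Ann. Probab.*, 2016.

[16] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[17] J. Lei and A. Rinaldo, "Consistency of spectral clustering in stochastic block models," *Ann. Statist.*, 2015.

[18] J. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

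[19] S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi and B. Recht, "Low-rank solutions of linear matrix equations via Procrustes flow," *ICML*, 2016.
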